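# POISSON APPROXIMATION OF LOCAL EMPIRICAL PROCESSES WITHOUT CONVERGENCE IN TOTAL VARIATION

Claude

*Autonomous unpublished manuscript*

Einmahl's Poisson approximation of local empirical processes assumes that the mean measures converge in total variation. We determine how much of it survives without that assumption. Let the index sets form a pointwise separable class of Vapnik–Chervonenkis dimension \(v\), and let the mean measures be bounded on their union. If the mean measures converge uniformly on intersections of \(2^{v+1}-1\) index sets, then the empirical counts can be coupled with the limiting Poisson process so that, with probability tending to one, no count is wrong by more than \(v\). Otherwise no constant has this property. Examples show that neither \(v\) nor \(2^{v+1}-1\) can be lowered. For suitable classes, exact agreement on intersections of any prescribed order still leaves an error close to the square root of the expected number of points. For the extremes of a discrete \(d\)-variate distribution whose limiting exponent measure has a positive density, the least error is \(\lceil d/2\rceil\).

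Mathematics Subject Classification (2020): 60F17, 60G55, 60G70, 62G30.
Running head: Poisson approximation with bounded error.

## 1 Introduction

Let \(X_1,X_2,\dots\) be independent with \(\mathbb P(X_i\ge j)=1/j\), \(j\in\mathbb N\), and integer-valued. The exceedance counts

\[
Z_n(t)=\#\{i\le n: X_i>nt\},\qquad t\ge1, \tag{1.1}
\]

converge weakly to \(N((t,\infty))\), where \(N\) is a Poisson process with \(EN((t,\infty))=1/t\). However, \(Z_n\) jumps only at multiples of \(1/n\), and the limit almost surely never does. Under any coupling, therefore, the two paths are at uniform distance at least 1 as soon as \(N\) has a point in \((1,\infty)\). Matching the points in their natural order gives distance at most 1 with probability tending to one. So the least possible error is exactly one point. We will see that this is an instance of a general rule.

We work in the setting of Einmahl (1995). Let \(S\) be a Polish space and, for each \(n\), let \(X_{n,1},\dots,X_{n,n}\) be i.i.d. in \(S\) with law \(P_{(n)}\) and empirical measure \(P_n\). Put \(\mu_n=nP_{(n)}\). Let \(\mathcal A\) be a class of Borel sets with non-empty union \(E\), and let \(\mu\) be a \(\sigma\)-finite measure. Unless stated otherwise, \(N_n\) denotes a Poisson process with mean measure \(\mu\), defined on an enlargement of the probability space of the sample. Write

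\[
D_n=\sup_{A\in\mathcal A}|nP_n(A)-N_n(A)|. \tag{1.2}
\]

For a constant weight function, Einmahl's Theorem 2.1 provides \(N_n\) with \(\mathbb P(D_n=0)\to1\). It rests on his condition (A.8), which then reads

\[
\sup_{B\subset E,\ B\text{ Borel}}|\mu_n(B)-\mu(B)|\to0. \tag{1.3}
\]

His Gaussian approximation, Theorem 3.1, asks much less of the normalized mean measures. In his condition (A.11) they need only converge uniformly on intersections of two sets from \(\mathcal A\cup\{E\}\). The difference matters, since (1.3) fails whenever the data are discrete or rounded and \(\mu\) is non-zero and atomless on \(E\).

This raises two questions. What is the Poisson counterpart of (A.11), and what does it cost to use it? We measure the cost by the *defect*

\[
\kappa=\min\{K\in\{0,1,2,\dots\}:\ \mathbb P(D_n\le K)\to1\text{ for some choice of the }N_n\}, \tag{1.4}
\]

with \(\min\emptyset=\infty\). Suppose that \(\mathcal A\) is pointwise separable, has VC (Vapnik–Chervonenkis) dimension \(v\), and that \(\mu(E)\) and \(\sup_n\mu_n(E)\) are finite. We prove the following.

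(I) Either \(\kappa\le v\) or \(\kappa=\infty\). The bound does not depend on the expected number of points in \(E\).

(II) The first alternative holds if and only if \(\mu_n\to\mu\) uniformly on intersections of \(2^{v+1}-1\) sets from \(\mathcal A\).

(III) For every \(v\ge1\), both \(v\) in (I) and \(2^{v+1}-1\) in (II) are best possible.

The earlier results known to us are of two kinds. Total variation and coupling bounds, as in Reiss (1993), Borisov (2000) and Ruzankin and Borisov (2019), use a Poisson process whose mean measure equals \(\mu_n\) or is close to it in total variation. Weak convergence theorems, as in Resnick (1987) and Dabrowski, Ivanoff and Kulik (2006), dispense with (1.3). They place the points near each other in a given topology, which does not in itself control (1.2) for a general class. Our link between the two is a transport inequality for arbitrary VC classes, Proposition 2.1. Its closest relative is the theorem of Adams and Nobel (2012), which approximates a VC class by finite partitions under one fixed measure.

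Section 2 contains the approximation theorem and its weighted version. Section 3 contains the lower bounds, including the exact defect for multivariate extremes. The main results are proved in section 4.

## 2 Approximation with bounded error

We use the following assumptions.

(B.1) No set of more than \(v\) points is shattered by \(\mathcal A\), where \(v\in\mathbb N\).

(B.2) There is a countable \(\mathcal D\subset\mathcal A\) such that every \(1_A\), \(A\in\mathcal A\), is the pointwise limit of a sequence of indicators of sets in \(\mathcal D\).

(B.3) \(\mu(E)<\infty\) and \(\sup_n\mu_n(E)<\infty\).

Under (B.2) the set \(E\) is Borel, and if \(\mu(E)<\infty\) the supremum in (1.2) may be taken over \(\mathcal D\).

The *pattern* of a point \(x\) with respect to \(A_1,\dots,A_m\) is \((1_{A_1}(x),\dots,1_{A_m}(x))\). Let \(r\) be the largest \(m\) for which some \(A_1,\dots,A_m\in\mathcal A\) produce all \(2^m-1\) non-zero patterns. As in Assouad (1983),

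\[
r\le2^{v+1}-1. \tag{2.1}
\]

Indeed, otherwise there would be sets \(A_I\), \(I\subset\{1,\dots,v+1\}\), and points \(x_j\) with \(x_j\in A_I\) exactly when \(j\in I\), contradicting (B.1). For a finite signed measure \(\sigma\) on \(E\) put

\[
\|\sigma\|_\ell=\sup\{|\sigma(A_1\cap\dots\cap A_\ell)|:A_1,\dots,A_\ell\in\mathcal A\}.
\]

Repetitions are allowed, so \(\|\sigma\|_\ell\) is non-decreasing in \(\ell\). We say that \(A\) *splits* the pair \((x,y)\) if \(1_A(x)\ne1_A(y)\). The letters \(c\) and \(C\) denote positive constants depending only on \(v\), and \(C\) may change from line to line.

**PROPOSITION 2.1.** *Assume (B.1) and (B.2). Any two probability measures \(Q,Q'\) on \(S\) admit a coupling \((X,Y)\) such that*

\[
\sup_{A\in\mathcal A}\mathbb P(A\text{ splits }(X,Y))\le C\,\|Q-Q'\|_r^{\,c}. \tag{2.2}
\]

For every coupling the left side of (2.2) is at least \(\|Q-Q'\|_r/r\). Hence the two notions of closeness are equivalent. We now state the main result.

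**THEOREM 2.1.** *Assume (B.1) and (B.2).*

*(a) Let \(n\in\mathbb N\) and \(0<\Lambda<\infty\) satisfy \(\mu_n(E)\vee\mu(E)\le\Lambda\). Then \(N_n\) can be chosen such that*

\[
\mathbb P(D_n>v)\le P_{(n)}(E)+C\Lambda^{v+1}\Big(\frac{\|\mu_n-\mu\|_r}{\Lambda}\Big)^{c}. \tag{2.3}
\]

*(b) If (B.3) holds as well, the following statements are equivalent:*

1. \(\kappa<\infty\);
2. \(\kappa\le v\);
3. \(\|\mu_n-\mu\|_r\to0\);
4. \(\|\mu_n-\mu\|_\ell\to0\) *for every* \(\ell\in\mathbb N\).

By (2.1), this gives (I) and (II).

For the weighted version, in which \(\mu(E)\) may be infinite, let \(q:\mathcal A\to(0,\infty)\) and set

\[
\mathcal A(u)=\{A\in\mathcal A:q(A)\le u\},\qquad E(u)=\bigcup\mathcal A(u),\qquad\lambda(u)=\mu(E(u)).
\]

Let \(h(u)=\inf\{s:\lambda(s)\ge u\}\). Define \(D_n(u)\) and \(\|\cdot\|_{\ell,u}\) like \(D_n\) and \(\|\cdot\|_\ell\), with \(\mathcal A(u)\) in place of \(\mathcal A\). We need:

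(B.4) Each \(\mathcal A(u)\) satisfies (B.2), each \(E(u)\) is closed, and \(\lambda\) is finite and continuous.

(B.5) \(\int_1^\infty u^{-1}\exp(-ah^2(u)/u)\,du<\infty\) for every \(a>0\).

(B.6) There is a \(C_0\) such that, for large \(n\), \(\mu_n(E(u))\le C_0\lambda(u)\) for all \(u\). Moreover, \(\sup_{A\in\mathcal A(u)}|\mu_n(A)-\mu(A)|/q(A)\to0\) for every \(u\).

Together with (B.1), these are the hypotheses of Einmahl's Theorem 2.1 other than (A.8), except that we ask for separability at each level. Weighted suprema are handled with outer probability where necessary.

**COROLLARY 2.1.** *Assume (B.1), (B.4)–(B.6), and \(\|\mu_n-\mu\|_{r,u}\to0\) for every \(u\). Then there is one sequence \(N_n\) such that \(\mathbb P(D_n(u)\le v)\to1\) for every \(u\), and*

\[
\sup_{A\in\mathcal A}\frac{\big(|(nP_n(A)-\mu_n(A))-(N_n(A)-\mu(A))|-v\big)^+}{q(A)}\to_P0. \tag{2.4}
\]

The same error bound holds in part of the range where Gaussian approximation applies.

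**COROLLARY 2.2.** *Assume (B.1) and (B.2). Let \(k_n\to\infty\) and \(k_n/n\to0\), and suppose that \(\tilde\mu_n=nP_{(n)}/k_n\) and \(\mu\) satisfy (B.3). If \(k_n^{v+1}\|\tilde\mu_n-\mu\|_r^{\,c}\to0\), then there are Poisson processes \(N_n\) with mean measures \(k_n\mu\) such that \(\mathbb P(D_n\le v)\to1\).*

For the next corollary, let \(X_1,X_2,\dots\) be i.i.d. with \(d\)-variate distribution function \(F\). Assume \(F^n(a_nt+b_n)\to G(t)\), where \(G\) is an extreme value distribution function and operations are coordinatewise. Take \(S=[-\infty,\infty)^d\), fix \(T\in\mathbb R^d\) with \(G(T)>0\), and put

\[
X_{n,i}=(X_i-b_n)/a_n,\qquad A_t=\{x:x\not\le t\},\qquad\mathcal A=\{A_t:t\ge T\}. \tag{2.5}
\]

Let \(\mu\) be the exponent measure, so that \(\mu(A_t)=-\log G(t)\) when \(G(t)>0\).

**COROLLARY 2.3** (cf. special case (III) in Einmahl (1995)). *In the setting (2.5) we have \(\kappa\le d\).*

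PROOF OF COROLLARY 2.1. For fixed \(u\), the right side of (2.3) for the class \(\mathcal A(u)\) tends to zero. Hence it also does so for \(\mathcal A(u_n)\) if \(u_n\to\infty\) slowly enough. Take the corresponding \(N_n\). This proves the first assertion.

On \(\{D_n(u)\le v\}\), the supremum in (2.4) restricted to \(\mathcal A(u)\) is at most \(\sup_{\mathcal A(u)}|\mu_n-\mu|/q\), which tends to zero. For the remaining sets we use Propositions 2.1 and 4.1 of Einmahl (1995), which do not involve (A.8). Under our assumptions they give, for every \(\varepsilon>0\), a \(u\) such that

\[
\mathbb P\Big(\sup_{q(A)>u}\frac{|N_n(A)-\mu(A)|}{q(A)}>\varepsilon\Big)\le\varepsilon,\qquad
\limsup_n\mathbb P\Big(\sup_{q(A)>u}\frac{|nP_n(A)-\mu_n(A)|}{q(A)}>\varepsilon\Big)\le\varepsilon .
\]

Now (2.4) follows. □

PROOF OF COROLLARY 2.2. Apply (2.3) with \(k_n\mu\) in place of \(\mu\), and with \(\Lambda\) a fixed multiple of \(k_n\). □

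PROOF OF COROLLARY 2.3. The class has VC dimension \(d\), and (B.2) holds with rational \(t\). Since \(G\) is continuous, \(F^n(a_nt+b_n)\to G(t)\) uniformly. Taking logarithms gives (B.3) and \(\|\mu_n-\mu\|_1\to0\). The class is closed under unions, so inclusion–exclusion yields \(\|\cdot\|_r\le2^r\|\cdot\|_1\). □

DISCUSSION OF THE RESULTS. Under (B.3) the sequence \(D_n\) is always tight, simply because the number of points in \(E\) is. The content of Theorem 2.1 is a fixed bound that holds with probability tending to one and does not grow with \(\mu(E)\). No regularity of the boundaries of the index sets is required. The proof gives \(c=1/(52r^2v+1)\), where \(r\) may be replaced by its bound (2.1). We do not know the best exponent.

## 3 Lower bounds

Our first example shows that the error \(v\) cannot be reduced, even if the \(\mu_n\) have uniformly bounded densities with respect to \(\mu\). We write \(B(m,p)\) for a binomial random variable.

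**THEOREM 3.1.** *For every \(v\in\mathbb N\) there is a setting that satisfies all assumptions of Corollary 2.1, with VC dimension \(v\) and \(\mu_n\le2\mu\), such that for all \(n,m\in\mathbb N\) and every choice of \(N_n\),*

\[
\mathbb P(D_n(m+1)\ge v)\ge\mathbb P\big(B(m,1-e^{-1/2})\ge2v-1\big). \tag{3.1}
\]

*In particular, \(\mathcal A(u)\) has defect exactly \(v\) for \(u\ge2v\), and (2.4) fails if \(v\) is replaced by any smaller number.*

The right side of (3.1) tends to one as \(m\to\infty\). Next we show that the exponential order of the intersections is needed.

**THEOREM 3.2.** *For every \(v\in\mathbb N\) there is a setting that satisfies (B.1)–(B.3), with VC dimension \(v\), such that \(\|\mu_n-\mu\|_{2^{v+1}-2}=0\) for all \(n\) and yet \(\kappa=\infty\).*

When the order of the intersections is too low, the error can be very large.

**THEOREM 3.3.** *Let \(\ell\ge1\) and \(d\ge2\) be integers. There are a countable VC class \(\mathcal A\), a weight function \(q\), and measures \(\mu\) and \(P_{(n)}\), with \(\lambda(u)<\infty\) and \(\lambda(u)\to\infty\), that have the following properties.*

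*(a) For each \(u\) and all large \(n\), \(\mu_n\) and \(\mu\) agree on all intersections of \(\ell\) sets from \(\mathcal A(u)\cup\{E(u)\}\).*

*(b) For every choice of the \(N_n\),*

\[
\lim_{u\to\infty}\ \inf_n\ \mathbb P\Big(D_n(u)\ge\frac{\lambda(u)^{1/2-1/(2d)}}{4(\ell+1)}\Big)=1. \tag{3.2}
\]

Finally, for a particular class a finite defect may be smaller than the dimension. We determine it for multivariate extremes.

**THEOREM 3.4.** *In the setting (2.5), suppose that \(\mu\) is concentrated on \(\mathbb R^d\) and has a Lebesgue density. Then \(\kappa\le\lceil d/2\rceil\). If in addition \(F\) is discrete and the density is positive on a non-empty open subset of \(\{t:t\ge T\}\), then*

\[
\kappa=\lceil d/2\rceil. \tag{3.3}
\]

DISCUSSION OF THE RESULTS. In Theorem 3.3, taking \(N_n\) independent of the sample already gives an error of order \(\lambda(u)^{1/2}\) for large \(n\), by the usual maximal inequality for VC classes. Thus for large \(d\) the best coupling gains little over independence. With \(\ell=2\), this shows that convergence as in (A.11) is far from sufficient for a bounded error.

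Theorem 3.4 applies, for example, to a logistic extreme value distribution with unit Fréchet margins and dependence parameter in \((0,1)\), with coordinates rounded to integers. In the bivariate case the error is a single point, just as in (1.1). We have no formula for the exact value of a finite defect for a general class.

## 4 Proofs of the main results

We use four known results.

**FACT 4.1** (Sauer (1972)). *A class of VC dimension at most \(v\) has at most \((m+1)^v\) traces on \(m\) points.*

Applied with the roles of points and sets exchanged, this shows that \(m\) sets from \(\mathcal A\) produce at most \((m+1)^r\) patterns.

**FACT 4.2** (Haussler (1995)). *Let \(U\) be the uniform distribution on a finite set. If \(s\ge2\) sets from a class of VC dimension at most \(v\) have minimal distance \(\min U(A\triangle A')=\varepsilon>0\), then \(s\le e(v+1)(2e/\varepsilon)^v\le(30/\varepsilon)^v\).*

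**FACT 4.3** (Blumer, Ehrenfeucht, Haussler and Warmuth (1989)). *Suppose that a family of events in a finite probability space has at most \(g(j)\) traces on any \(j\) points. If \(m\ge8/\varepsilon\), the probability that \(m\) independent draws all miss some member of probability greater than \(\varepsilon\) is at most \(2g(2m)2^{-\varepsilon m/2}\).*

**FACT 4.4** (Barbour and Hall (1984)). *The total variation distance between the binomial\((n,p)\) and Poisson\((np)\) laws is at most \(p\).*

Couplings with a common marginal will be joined without comment, by Lemma A.1 of Berkes and Philipp (1979).

In the first two lemmas, \(\sigma=Q-Q'\) is a difference of probability measures and \(\delta=\|\sigma\|_r\). A *cell of order \(\ell\)* is an intersection of at most \(\ell\) sets, each a member of \(\mathcal A\) or the complement of one. The first lemma uses the degree reduction known from algebraic proofs of Fact 4.1; see Frankl and Pach (1983) and Smolensky (1997).

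**LEMMA 4.1.** *Every cell \(\Gamma\) of order \(\ell\) satisfies \(|\sigma(\Gamma)|\le2^{(r+1)\ell}\delta\).*

PROOF. Let \(j>r\) and \(A_1,\dots,A_j\in\mathcal A\). Some non-zero pattern \(\omega\) is not produced by \(A_1,\dots,A_{r+1}\), so

\[
\prod_{i:\,\omega_i=1}1_{A_i}\prod_{i:\,\omega_i=0}(1-1_{A_i})=0.
\]

Expanding writes \(1_{A_1\cap\dots\cap A_{r+1}}\) as a signed sum of fewer than \(2^r\) indicators of intersections, each involving between 1 and \(r\) of these sets. Multiply by \(\prod_{i>r+1}1_{A_i}\) and integrate. This gives \(\|\sigma\|_j\le2^r\|\sigma\|_{j-1}\), and hence \(\|\sigma\|_\ell\le2^{r\ell}\delta\) for all \(\ell\ge1\). Finally, \(1_\Gamma\) is a signed sum of at most \(2^\ell\) indicators of intersections of at most \(\ell\) sets, and the intersection of no sets contributes \(\sigma(S)=0\). □

This bound is exponential in the number of sets. The next lemma, which is the main step, replaces it by a polynomial one. The halving step in its proof resembles the partial identification of Wigderson and Yehudayoff (2016). That paper, and Goaoc et al. (2015), obtain quasi-polynomial bounds in related problems for arbitrary set systems.

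**LEMMA 4.2.** *If \(A_1,\dots,A_m\in\mathcal A\) partition \(S\) into \(M\) non-empty atoms, then every atom \(Z\) satisfies*

\[
|\sigma(Z)|\le2M^{25rv}\delta. \tag{4.1}
\]

PROOF. Call \(|\sigma(Z)|\) the weight of \(Z\). For a non-empty cell \(\Gamma\) formed from \(A_1,\dots,A_m\), let \(M(\Gamma)\) be the number of its atoms. Let \(w_1\ge w_2\ge\cdots\) be their weights, and put \(w(\Gamma)=w_1\). Call \(\Gamma\) *final* if \(w_b\le w_1/(2b^2)\) for \(2\le b\le M(\Gamma)\). For a final cell,

\[
|\sigma(\Gamma)|\ge w_1-\sum_{b\ge2}w_b\ge\tfrac12w(\Gamma). \tag{4.2}
\]

Suppose that \(\Gamma\) is not final. Choose \(b\ge2\) with \(w_b>w_1/(2b^2)\ge w_1b^{-3}\), and call the first \(b\) atoms heavy. We claim that, by intersecting \(\Gamma\) with at most two of the \(A_i\) or their complements, we can obtain a cell \(\Gamma'\) that contains a heavy atom and satisfies

\[
\rho:=M(\Gamma')/M(\Gamma)\le\min\{1/2,\ 60\,b^{-1/(rv)}\}. \tag{4.3}
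\]

First suppose that the minimum equals \(1/2\). Take an \(A_i\) that separates two heavy atoms. Both \(\Gamma\cap A_i\) and \(\Gamma\setminus A_i\) contain a heavy atom, and the one with fewer atoms will do.

Otherwise \(b>120^{rv}\). Let \(s\) be the number of distinct traces of \(A_1,\dots,A_m\) on the heavy atoms, and choose one set for each trace. These \(s\) sets distinguish all heavy atoms, so \(b\le(s+1)^r\le(2s)^r\). In particular \(s\ge2\). Let \(U\) be uniform on a set consisting of one point from each atom of \(\Gamma\). By Fact 4.2, two of the chosen sets, \(A\) and \(A'\), satisfy

\[
U(A\triangle A')\le30s^{-1/v}\le60\,b^{-1/(rv)}.
\]

Their traces differ, so we may assume that \(A\setminus A'\) contains a heavy atom. Then \(\Gamma'=\Gamma\cap(A\setminus A')\) proves the claim.

From (4.3) we get \(\rho^7\le2^{-6}\cdot60\,b^{-1/(rv)}\le b^{-1/(rv)}\). Therefore

\[
w(\Gamma')\ge b^{-3}w(\Gamma)\ge\rho^{21rv}w(\Gamma). \tag{4.4}
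\]

Start from \(\Gamma=S\) and repeat this step. The number of atoms is at least halved each time, and a cell with one atom is final. Hence we reach a final cell \(\Gamma^*\) after at most \(\log_2M\) steps. The product of the ratios \(\rho\) is at least \(1/M\). By (4.4), (4.2) and Lemma 4.1,

\[
\tfrac12M^{-21rv}w(S)\le|\sigma(\Gamma^*)|\le M^{2(r+1)}\delta .
\]

Since \(2(r+1)\le4rv\), this is (4.1). □

PROOF OF PROPOSITION 2.1. We first control the average splitting probability under an arbitrary weighting of the sets, and then pass to the maximum. This is the principle behind the low-crossing constructions of Chazelle and Welzl (1989).

Let \(\mathcal F\subset\mathcal D\) be finite and let \(\pi\) be a probability measure on \(\mathcal F\). Put

\[
d_\pi(x,y)=\pi\{A\in\mathcal F:A\text{ splits }(x,y)\}.
\]

As \((x,y)\) varies, the events on the right have at most \((j+1)^{2r}\) traces on any \(j\) members of \(\mathcal F\). Apply Fact 4.3 with \(\varepsilon=m^{-1/2}\). For all \(m\ge m_0(v)\) its bound is less than one. Hence there are \(A_1,\dots,A_m\in\mathcal F\) all of whose atoms have \(d_\pi\)-diameter at most \(m^{-1/2}\).

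There are \(M\le(m+1)^r\) atoms. Put \(\beta=26r^2v\). By Lemma 4.2, \(Q\) and \(Q'\) can be coupled so that \(X\) and \(Y\) lie in different atoms with probability

\[
\tfrac12\sum_Z|\sigma(Z)|\le M^{26rv}\delta\le(m+1)^\beta\delta .
\]

Thus the infimum of \(Ed_\pi(X,Y)\) over all couplings is at most

\[
\tau:=\inf_{m\ge m_0}\big(m^{-1/2}+(m+1)^\beta\delta\big)\le C\delta^{1/(2\beta+1)}. \tag{4.5}
\]

For the last inequality take \(m=m_0\vee\lceil\delta^{-2/(2\beta+1)}\rceil\) if \(0<\delta\le1\), and let \(m\to\infty\) if \(\delta=0\).

The quantity \(Ed_\pi(X,Y)\) is bilinear in \(\pi\) and the joint law of the \(\mathcal F\)-patterns of \(X\) and \(Y\). Both range over polytopes. By the minimax theorem there is a single coupling under which every \(A\in\mathcal F\) splits \((X,Y)\) with probability at most \(\tau\).

To pass to \(\mathcal D\), let \(\phi(x)=(1_A(x))_{A\in\mathcal D}\in\{0,1\}^{\mathcal D}\). The couplings of \(Q\phi^{-1}\) and \(Q'\phi^{-1}\) form a weakly compact set. For each \(A\in\mathcal D\), those under which the \(A\)-coordinates differ with probability at most \(\tau\) form a closed subset. We have shown that these subsets have the finite intersection property, so they have a common element. Lift it to a coupling of \(Q\) and \(Q'\) by regular conditional distributions given \(\phi\). By (B.2) and dominated convergence, the bound \(\tau\) extends to all of \(\mathcal A\). In view of (2.1) and \(\delta\le1\), the constants may be taken to depend only on \(v\). □

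The next lemma explains the value \(v\) of the error. Its proof is a sampling argument in the manner of Clarkson and Shor (1989).

**LEMMA 4.3.** *Let \((X_i,Y_i)\), \(i\in\mathbb N\), be i.i.d. pairs such that each \(A\in\mathcal D\) splits \((X_1,Y_1)\) with probability at most \(\tau\). Then the probability \(p\) that some \(A\in\mathcal D\) splits all of the first \(v+1\) pairs is at most \(C\tau\).*

PROOF. Put \(m=v+1\). It suffices to treat \(0<\tau\le1/(2m)\). Let \(L=\lfloor1/(2\tau)\rfloor\), so that \(L\ge m\) and \(L\ge1/(4\tau)\). Call \(I\subset\{1,\dots,L\}\) *realized* if some \(A\in\mathcal D\) splits, among the first \(L\) pairs, exactly those with index in \(I\). Different realized sets require different traces on the \(2L\) points involved. So there are at most \((2L+1)^v\) of them.

Fix \(I\) with \(|I|=m\) and condition on the pairs with index in \(I\). With probability \(p\) some set splits them all. In that case take the first such set in an enumeration of \(\mathcal D\). The other pairs are independent of this choice, so with conditional probability at least \(1-L\tau\ge1/2\) the set splits none of them. Taking the expected number of realized sets gives

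\[
\binom Lm\frac p2\le(2L+1)^v .
\]

Hence \(p\le2\cdot3^vm^m/L\le8\cdot3^vm^m\tau\). □

PROOF OF THEOREM 2.1. (a) Adjoin to \(S\) an isolated point \(\partial\) that belongs to no member of \(\mathcal A\). This affects neither (B.1), (B.2) nor \(r\). Let \(Q\) and \(Q'\) be the probability measures that equal \(\mu_n/\Lambda\) and \(\mu/\Lambda\) on \(E\) and put their remaining mass at \(\partial\). Take i.i.d. pairs \((X_i,Y_i)\) from the coupling of Proposition 2.1, and an independent Poisson\((\Lambda)\) variable \(R\).

On \(E\), the point processes \(N'=\sum_{i\le R}\delta_{X_i}\) and \(N_n=\sum_{i\le R}\delta_{Y_i}\) are Poisson with mean measures \(\mu_n\) and \(\mu\). If \(|N'(A)-N_n(A)|>v\), then \(A\) splits at least \(v+1\) of the first \(R\) pairs. Lemma 4.3 therefore gives

\[
\mathbb P\Big(\sup_{A\in\mathcal D}|N'(A)-N_n(A)|>v\Big)\le p\,E\binom R{v+1}\le C\Lambda^{v+1}\Big(\frac{\|\mu_n-\mu\|_r}\Lambda\Big)^c .
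\]

Given the number of points in \(E\), the restrictions of \(N'\) and \(nP_n\) to \(E\) have the same law. By Fact 4.4 they can be made equal except with probability at most \(P_{(n)}(E)\). Complete \(N_n\) by an independent Poisson process on \(S\setminus E\). This proves (2.3).

(b) The implications 4 ⇒ 3 and 2 ⇒ 1 are trivial, and 3 ⇒ 2 follows from (a). For 1 ⇒ 4 we compare exponential moments, in the spirit of Bártfai (1966).

Suppose that \(\mathbb P(D_n\le K)\to1\) but statement 4 fails. Then there are \(\ell\), \(\varepsilon>0\) and, along a subsequence, sets \(A_{n,1},\dots,A_{n,\ell}\in\mathcal A\) such that \(f_n=\sum_i1_{A_{n,i}}\) satisfies

\[
|\mu_n(f_n=\ell)-\mu(f_n=\ell)|\ge\varepsilon .
\]

By (B.3) we may assume that \(\mu_n(f_n=j)\to\alpha_j\) and \(\mu(f_n=j)\to\beta_j\) for \(j=1,\dots,\ell\), with finite limits. Then \(\alpha_\ell\ne\beta_\ell\).

The variables \(\xi_n=\sum_if_n(X_{n,i})\) and \(\eta_n=\int f_n\,dN_n\) converge in law to compound Poisson variables, with jumps of size \(j\) at rates \(\alpha_j\) and \(\beta_j\) respectively. Also \(|\xi_n-\eta_n|\le\ell D_n\). Along a further subsequence the pairs converge in law to some \((\xi,\eta)\) with \(|\xi-\eta|\le\ell K\) almost surely. Consequently, for every \(\theta>0\),

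\[
\Big|\sum_{j=1}^\ell(\alpha_j-\beta_j)(e^{j\theta}-1)\Big|=\big|\log Ee^{\theta\xi}-\log Ee^{\theta\eta}\big|\le\ell K\theta .
\]

Divide by \(e^{\ell\theta}\) and let \(\theta\to\infty\). This gives \(\alpha_\ell=\beta_\ell\), a contradiction. □

PROOF OF THEOREM 3.1. Let \(S=(0,\infty)\) and let \(\mu\) be Lebesgue measure. Let \(\mathcal A\) consist of the sets

\[
A=\bigcup_{i\in I}(i-1,t_i],\qquad I\subset\mathbb N,\quad|I|\le v,\quad i-1<t_i\le i,
\]

and put \(q(A)=1+\sup A\), with \(q(\emptyset)=1\). A shattered set has at most one point in each interval \((i-1,i]\) and meets at most \(v\) of these intervals. Conversely, every such set is shattered. So the VC dimension is \(v\).

Let \(P_{(n)}\) be uniform on

\[
G_n=\bigcup_{j=0}^{n^2-1}\Big(\frac jn,\frac jn+\frac1{2n}\Big].
\]

Then \(\mu_n\) has density \(2\cdot1_{G_n}\). We have \(E(u)=(0,u-1]\), which is closed in \(S\), and \(\lambda(u)=(u-1)^+\). For (B.2) on \(\mathcal A(u)\), take the \(t_i\) rational or equal to \(u-1\). Since \(\mathcal A(u)\) is closed under intersections, \(\|\mu_n-\mu\|_{r,u}\le v/(2n)\) for \(n\ge u\). All assumptions of Corollary 2.1 follow.

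Call \(i\in\{1,\dots,m\}\) marked if \(N_n\) has a point in \((i-1,i]\setminus G_n\). These events are independent, and each has probability at least \(1-e^{-1/2}\). If \(i\) is marked, then \(t\mapsto(N_n-nP_n)((i-1,t])\) has a jump in \((i-1,i]\), so it takes a non-zero integer value at some \(t_i\). Among \(2v-1\) marked indices there are \(v\) for which these values have the same sign. The union of the corresponding intervals belongs to \(\mathcal A(m+1)\), and on it the two counts differ by at least \(v\). This proves (3.1).

The remaining assertions follow by taking \(m=2v-1\), since the right side of (3.1) is then positive and \(\mu_n-\mu\to0\) uniformly on \(\mathcal A(2v)\). □

The next two proofs use the familiar parity measures. On \(\{0,1\}^k\), \(k\ge2\), let \(\nu_0\) and \(\nu_1\) be the uniform distributions on the vectors with even and odd sum. Under both, any \(k-1\) coordinates are independent fair bits. Put \(B_j=\{\omega:\omega_j=1\}\).

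PROOF OF THEOREM 3.2. Take \(k=2^{v+1}-1\), \(S=\{0,1\}^k\) and \(\mathcal A=\{B_1,\dots,B_k\}\). There are too few sets to shatter \(v+1\) points. Since \(k\ge2^v\), the argument for (2.1) shows that some \(v\) points are shattered.

Let \(\mu=\nu_1\) and \(\mu_n=\nu_0+(n-1)\delta_0\), where \(0\) is the zero vector. These measures agree on intersections of \(k-1\) sets from \(\mathcal A\), and both give \(E\) mass at most 1. Exactly one of them charges \(B_1\cap\dots\cap B_k\), with mass \(2^{1-k}\). Hence \(\kappa=\infty\) by Theorem 2.1(b). □

PROOF OF THEOREM 3.3. Take \(k=\ell+1\). For \(s=2,4,8,\dots\), let \(\mathbb F_s\) be the field with \(s\) elements and put \(S_s=\mathbb F_s^d\times\{0,1\}^k\). Let \(S\) be the disjoint union of these blocks and one extra point \(\partial\).

For each \(s\), the class \(\mathcal A\) contains \(S_s\) and the sets \(H\times B_j\), where \(H\) is an affine hyperplane of \(\mathbb F_s^d\) and \(j\le k\). All these sets have weight \(s^d\). A set shattered by hyperplanes is affinely independent and lies in a hyperplane, so it has at most \(d\) points. A set of \(m\) points shattered by \(\mathcal A\) lies within one block, whence \(2^m\le1+k(m+1)^d\). Thus \(\mathcal A\) is a VC class.

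On each block let \(\mu\) be the product of counting measure with \(\nu_1\), and \(\mu'\) the product of counting measure with \(\nu_0\). Put \(\mu(\{\partial\})=0\). Let \(\mu_n\) equal \(\mu'\) on the longest initial run of blocks of total mass at most \(n\), and put the rest of its mass \(n\) at \(\partial\). A non-empty intersection as in (a) is either a union of blocks or a product set within one block that restricts at most \(\ell\) binary coordinates. This proves (a).

For (b), let \(s\) be the largest field size with \(s^d\le u\), so that \(s^d\le\lambda(u)\le2s^d\). For \(x\in\mathbb F_s^d\) define

\[
g(x)=\sum_{j=1}^k(N_n-nP_n)(\{x\}\times B_j).
\]

Each sample point above \(x\) contributes an even number to \(g(x)\), and each Poisson point above \(x\) an odd number. So \(g(x)\) has the parity of \(N_n(\{x\}\times\{0,1\}^k)\). These counts are independent Poisson\((1)\) variables, each odd with probability \((1-e^{-2})/2>1/3\). Therefore

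\[
\sum_xg(x)^2\ge s^d/3 \tag{4.6}
\]

with probability tending to one as \(u\to\infty\), uniformly in \(n\) and in the coupling.

We finish with the standard eigenvalue bound of discrepancy theory. There are \(a=(s^d-1)/(s-1)\) hyperplanes through a point, \(a'=(s^{d-1}-1)/(s-1)\) through two distinct points, and \(sa\le2s^d\) in all. Writing \(g(H)=\sum_{x\in H}g(x)\), we have

\[
\sum_Hg(H)^2=(a-a')\sum_xg(x)^2+a'\Big(\sum_xg(x)\Big)^2\ge s^{d-1}\sum_xg(x)^2 .
\]

On the event (4.6), some \(H\) thus has \(g(H)^2\ge s^{d-1}/6\ge\lambda(u)^{1-1/d}/12\). Since \(|g(H)|\le kD_n(u)\), we obtain (3.2). □

PROOF OF THEOREM 3.4. For the upper bound we match the points and then shift the Poisson process slightly, so that errors from odd and even coordinates have opposite signs.

By continuity of \(G\), choose \(T'<T\), strictly in every coordinate, with \(G(T')>0\). Let \(N\) be a Poisson process with mean measure \(\mu\), let \(w=(1,-1,1,\dots)\in\mathbb R^d\), and fix \(\varepsilon>0\). Choose \(\eta>0\) so small that:

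* \(T'_j+\eta<T_j\) for all \(j\);
* the densities of \(\mu\) and of its translate by \(\eta w\) are at \(L^1(A_T)\)-distance at most \(\varepsilon\);
* with probability at least \(1-\varepsilon\), any two points of \(N\) in \(A_{T'}\) differ by more than \(2\eta\) in every coordinate.

The last two requirements can be met because \(\mu\) is finite and absolutely continuous on \(A_{T'}\).

Restrict \(\mu_n\) and \(\mu\) to \(A_{T'}\) and map them by \(x\mapsto x\vee T'\). The images converge weakly, since \(\mu_n(A_t)\to\mu(A_t)\) for all \(t\ge T'\). Apply Skorohod's representation to the number of points and to their locations. For large \(n\), this gives a coupling under which, with probability at least \(1-\varepsilon\), the sample points and the points of \(N\) in \(A_{T'}\) can be matched in pairs \((x,y)\) with

\[
\max_j|x_j\vee T'_j-y_j\vee T'_j|<\eta. \tag{4.7}
\]

Let \(N^\eta\) be \(N\) translated by \(\eta w\). For \(t\ge T\), only matched points contribute to \(nP_n(A_t)\) and \(N^\eta(A_t)\).

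If \(y+\eta w\in A_t\) and \(x\notin A_t\), then for some \(j\),

\[
y_j+\eta w_j>t_j\ge x_j\vee T'_j>y_j-\eta .
\]

Hence \(j\) is odd and \(|y_j-t_j|\le\eta\). If instead \(x\in A_t\) and \(y+\eta w\notin A_t\), then \(x_j>t_j>T'_j+\eta\) for some \(j\). By (4.7),

\[
y_j+\eta>x_j>t_j\ge y_j+\eta w_j .
\]

Hence \(j\) is even and again \(|y_j-t_j|\le\eta\). On the event in the third requirement, each \(j\) accounts for at most one pair. So with probability at least \(1-2\varepsilon\),

\[
-\lfloor d/2\rfloor\le N^\eta(A_t)-nP_n(A_t)\le\lceil d/2\rceil\qquad\text{for all }t\ge T.
\]

By the second requirement, there is an \(N_n\) with mean measure \(\mu\) that agrees with \(N^\eta\) on \(A_T\) with probability at least \(1-\varepsilon\). Letting \(\varepsilon\) tend to zero slowly with \(n\) gives \(\kappa\le\lceil d/2\rceil\).

For the lower bound, take an open cube with centre \(z\) inside \(\{t:t\ge T\}\) on which the density is positive. Let \(R_j\) be the set of \(y\) in the cube with \(y_j>z_j\) and \(y_i<z_i\) for \(i\ne j\). With a positive probability that does not depend on \(n\), \(N_n\) has a point \(y^{(j)}\) in each \(R_j\). On this event put \(t=(y^{(1)}_1,\dots,y^{(d)}_d)\) and \(t'=t-(\gamma,\dots,\gamma)\), where \(\gamma>0\) is small enough that \(t'\ge T\). All \(d\) points lie in \(A_{t'}\setminus A_t\), so

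\[
N_n(A_{t'})-N_n(A_t)\ge d .
\]

The coordinates of the sample points lie in a fixed countable set, which the coordinates of the points of \(N_n\) avoid almost surely. Hence \(P_n(A_{t'})=P_n(A_t)\) for all sufficiently small \(\gamma\). It follows that \(2D_n\ge d\) on this event, whatever the coupling. This proves (3.3). □
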